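\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Is}{I_{\succeq}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}

\title{Lipschitz Multipliers for Quadratic Programming with One
Quadratic Constraint via Moving Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic program with one inequality quadratic constraint (QP1QC)
is certified to be bounded by a multiplier $\sigma$ with
$A+\sigma B\succeq0$. In the hard cases this multiplier is unique, and
an arbitrarily small perturbation destroys it. We ask how regularly it
can be chosen when the data depend on parameters and a multiplier
exists for every parameter value. If $A$ and $B$ are $C^{1,1}$ on an
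open parameter set and have no common null vector, we show that it can
be chosen locally Lipschitz. If they are also simultaneously
diagonalizable via congruence, it can be chosen $C^1$. Both statements
are sharp. They extend to linear matrix inequalities in any number of
variables, where we find the exact replacement for the Slater
condition. Under a generic nondegeneracy condition, the solution set is
Lipschitz along every feasible $C^{1,1}$ family. At every pencil that
violates the condition, some feasible polynomial family has no
continuous selection. We also show that all eigenvalues of a
semidefinite pencil are Lipschitz for $C^{1,1}$ data, with a bound
independent of the order of the matrices.
\end{abstract}

{\bf Keywords}: Quadratically constrained quadratic program, matrix
pencil, Slater condition, S-lemma, Lipschitz selection, simultaneously
diagonalizable via congruence.

\section{Introduction}
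Minimizing a quadratic function under one quadratic inequality is the
basic tractable case of nonconvex quadratic optimization. We write it as
\[
\begin{array}{rl}
{\rm (QP1QC)}:~~\inf & F(x)=x^TAx-2f^Tx\\
{\rm s.t.} & G(x)=x^TBx-2g^Tx\le\mu,
\end{array}
\]
with real symmetric $n\times n$ matrices $A$ and $B$. Its behavior is
governed by the interval
$\Is(A,B)=\{\sigma\in\R\mid A+\sigma B\succeq0\}$, see \cite{More}.
Three conditions recur in its study.
\\[+5pt]
\textbf{Primal Slater Condition}: $G(x_0)<\mu$ for some $x_0$.
\\[+5pt]
\textbf{Dual Slater Condition}: $A+\sigma B\succ0$ for some $\sigma\ge0$.
\\[+5pt]
\textbf{Simultaneous Diagonalizability via Congruence (SDC)}: some
nonsingular $C$ makes both $C^TAC$ and $C^TBC$ diagonal.
\\[+5pt]
Hsia, Lin and Sheu \cite{HLS} analyzed (QP1QC) without the last two.
By their Theorem 5, a problem satisfying the primal Slater condition is
bounded below if and only if the system
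\begin{equation}\label{cert}
A+\sigma B\succeq0,\qquad \sigma\ge0,\qquad
f+\sigma g\in\mathcal{R}(A+\sigma B)
\end{equation}
is solvable. Here $\mathcal{R}(\cdot)$ is the range, and $N(\cdot)$ will
denote the null space. Our starting point is the following consequence
of their Theorem 3.
\\[+5pt]
{\it If $N(A)\cap N(B)=\{0\}$ and $\Is(A,B)\ne\emptyset$, then either
$\Is(A,B)$ is a single point or $A+\sigma B\succ0$ for some $\sigma$.}
\\[+5pt]
They also show that a finite infimum can be unattained only in the
single-point case. Later work gives canonical forms for the problem
\cite{JLW} and methods for computing the interval \cite{NN}.

These results treat one instance at a time. In robust control and in
geometry one meets a whole family of instances, each known to have a
multiplier. This suggests the question of the present paper. {\it If
the data depend smoothly on a parameter $t$, and the problem is bounded
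for every $t$, how does $\Is(A,B)$ move, and how regular can a solution
$\sigma(t)$ of (\ref{cert}) be made?} The same question applies to any
linear matrix inequality $A+\sum_{i=1}^m\sigma_iB_i\succeq0$.

With strict inequalities the answer is known. The solution set is
Lipschitz stable \cite{Rob}, and continuous or polynomial multipliers
exist under mild assumptions \cite{Bliman,Cim,IKB}. Without strict
feasibility one has H\"older error bounds \cite{Sturm,NLL} and H\"older
sensitivity estimates \cite{CW}, whose general exponent is $1/2$
already at singularity degree one. One also has continuity of the
optimal value when the minimal face moves continuously and a rank
condition holds \cite{SW}. That hypothesis fails when an interval of
multipliers closes up to a point.

For $m=1$ and nonsingular $B$ there is another approach. The end points
of $\Is(A,B)$ are roots of the real-rooted polynomial
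$\det(A+\lambda B)$. By Bronshtein's theorem \cite{Bron,PR}, they are
locally Lipschitz when the data are of class $C^{n-1,1}$. The required
smoothness grows with $n$, and for $m>1$ the solution set is no longer
described by the roots of one univariate polynomial.

We show that $C^{1,1}$ data suffice for all $n$ and $m$, under a
nondegeneracy condition that is also necessary. The condition holds
exactly when the dichotomy quoted above is valid for all nearby
pencils. For $m=1$ and $C^{1,1}$ data on an open parameter set, the
answer is as follows.
\begin{center}
\begin{tabular}{lll}
Hypothesis on every pair $(A,B)$ & Multiplier & Cannot require\\ \hline
some $A+\sigma B\succ0$ (known) & $C^\infty$ & \\
SDC, $N(A)\cap N(B)=\{0\}$ & $C^1$ & $C^{1,\beta}$, $\beta>0$\\
$\Is(A,B)\ne\emptyset$, $N(A)\cap N(B)=\{0\}$ & Lipschitz & differentiable\\
$\Is(A,B)\ne\emptyset$ & & continuous
\end{tabular}
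\end{center}
The gain over the exponent $1/2$ comes from feasibility on all sides of
each parameter value. For one nonnegative scalar function this is
Glaeser's classical inequality \cite{Gla}. Our main estimate reduces
the matrix problem to that scalar fact.

Section 2 introduces the nondegeneracy condition and proves the main
estimate. Section 3 contains the characterization of Lipschitz
stability, the selection theorem and the eigenvalue bound. Section 4
applies them to (QP1QC) and the S-lemma. Section 5 gives examples
showing that the results are sharp, and Section 6 concludes.

\section{Pencils Violating Slater Condition}\label{sec2}
A {\it pencil} is a tuple $P=(A,B_1,\dots,B_m)$ of real symmetric
$n\times n$ matrices. Norms are Euclidean or Frobenius unless stated
otherwise, $X\bullet Y={\rm trace}(X^TY)$, and $d_H$ is the Hausdorff
distance. For $\sigma\in\R^m$ and $R\in\R^{n\times n}$, put
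\begin{align*}
&B_P(\sigma)=\textstyle\sum_i\sigma_iB_i,\qquad P(\sigma)=A+B_P(\sigma),\qquad
\Is(P)=\{\sigma\mid P(\sigma)\succeq0\},\\
&b_P(R)=(B_1\bullet RR^T,\dots,B_m\bullet RR^T)^T,\\
&Q(P)=\{R\mid \|R\|=1,\ A\bullet RR^T=0,\ b_P(R)=0\}.
\end{align*}
The pencil is {\it feasible} if $\Is(P)\ne\emptyset$, and {\it strictly
feasible} if $P(\sigma)\succ0$ for some $\sigma$. The next two
conditions concern feasible pencils.
\\[+5pt]
\textbf{Nondegeneracy Condition}: For every $R\in Q(P)$, the matrices
$B_1R,\dots,B_mR$ are linearly independent.
\\[+5pt]
\textbf{Strong Nondegeneracy Condition}: For every $R\in Q(P)$, the
matrices $\Pi B_1R,\dots,\Pi B_mR$ are linearly independent, where
$\Pi$ is the orthogonal projector onto
$\bigcap_{\sigma\in\Is(P)}N(P(\sigma))$.
\\[+5pt]
The second condition implies the first. The first is the familiar
nondegeneracy of semidefinite programming \cite{AHO}, in the factored
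form of \cite{BVB}, imposed on the certificates that $P$ is not
strictly feasible.

\begin{lem}\label{basic}
Let $P$ be feasible.
\begin{itemize}
\item[(a)] $P$ is strictly feasible if and only if $Q(P)=\emptyset$.
Moreover, $P(\sigma)R=0$ for all $\sigma\in\Is(P)$ and $R\in Q(P)$.
\item[(b)] If $P$ is nondegenerate, so is every feasible pencil near $P$.
\item[(c)] If $P$ is nondegenerate and not strictly feasible, then
$\Is(P)$ is a single point $\bar\sigma$. Any given neighborhood of
$\bar\sigma$ contains $\Is(P')$ for all $P'$ near $P$.
\item[(d)] Let $m=1$. Then $P=(A,B)$ is nondegenerate if and only if
$N(A)\cap N(B)=\{0\}$. In that case it is strongly nondegenerate if and
only if $A$ and $B$ are SDC.
\end{itemize}
\end{lem}

\begin{proof}
(a) If $R\in Q(P)$, then $P(\sigma)\bullet RR^T=0$ for all $\sigma$.
This excludes $P(\sigma)\succ0$, and gives $P(\sigma)R=0$ when
$P(\sigma)\succeq0$. Conversely, suppose $P$ is not strictly feasible.
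Separation gives $X\succeq0$ of trace one with $P(\sigma)\bullet X\le0$
for all $\sigma$. Hence $B_i\bullet X=0$ for all $i$, and feasibility
forces $A\bullet X=0$. So $X^{1/2}\in Q(P)$.

(b) A feasible $P$ is degenerate exactly when $B_P(\tau)R=0$ for some
unit vector $\tau$ and some $R\in Q(P)$. By compactness, this property
passes to limits.

(c) Take $R\in Q(P)$. For $\sigma,\sigma'\in\Is(P)$, part (a) gives
$B_P(\sigma-\sigma')R=0$, so $\sigma=\sigma'$. Now let $P_j\to P$ and
$\sigma_j\in\Is(P_j)$. If $(\sigma_j)$ were unbounded, a limit point
$\tau$ of $\sigma_j/\|\sigma_j\|$ along a divergent subsequence would
satisfy $B_P(\tau)\succeq0$. Then $\bar\sigma+\tau\in\Is(P)$, which is
impossible. So $(\sigma_j)$ is bounded, and its only limit point is
$\bar\sigma$.

(d) A unit vector $x\in N(A)\cap N(B)$ gives $R=xx^T\in Q(P)$ with
$BR=0$. Conversely, $R\in Q(P)$ and $BR=0$ imply $AR=0$ by (a). This
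proves the first claim.

If $P$ is strictly feasible, then both strong nondegeneracy and SDC
hold. Otherwise, let $H=P(\bar\sigma)$ and $N=N(H)$. The set $Q(P)$
consists of the $R$ of norm one with columns in $N$ and
$B\bullet RR^T=0$. Hence strong nondegeneracy fails exactly when
$\Pi Bx=0$ for some nonzero $x\in N$, that is, when the form $B$ is
singular on $N$.

Suppose $H$ and $B$ are both diagonal in some basis. The diagonal
entries of $B$ are nonzero wherever those of $H$ vanish, so $B$ is
nonsingular on $N$. Conversely, suppose $B$ is nonsingular on $N$. Then
$\R^n=N\oplus N'$, where $N'$ is the $B$-orthogonal complement of $N$.
This splitting is also $H$-orthogonal. As $H$ is zero on $N$ and
positive definite on $N'$, the two forms are SDC on each summand.
\end{proof}

\begin{rem}\label{generic}
For almost every $(B_1,\dots,B_m)$, the pencil is nondegenerate for
{\it every} $A$ that makes it feasible. Indeed,
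$(B_1,\dots,B_m,R)\mapsto b_P(R)$ is a submersion on $\{R\ne0\}$. By
parametric transversality, $0$ is a regular value of $b_P$ on
$\{R\ne0\}$ for almost all $(B_1,\dots,B_m)$. The gradients of the
components of $b_P$ are the matrices $2B_iR$.
\end{rem}

The next theorem is our main estimate. It bounds the motion of $\Is$
by the square root of a smooth scalar function that is nonnegative on
feasible pencils.

\begin{thm}\label{main}
Let $\bar P$ be feasible and nondegenerate, but not strictly feasible.
There are an open ball $\U$ centered at $\bar P$ and a constant $C$
with the following property. For all feasible $P,P'\in\U$ and all
$\sigma\in\Is(P)$, there is a function $p$ with
$\|p\|_{C^2(\U)}\le C$, nonnegative at every feasible pencil in $\U$,
such that
\begin{equation}\label{est}
\dist(\sigma,\Is(P'))\le
C\left(\|P-P'\|+\left|\sqrt{p(P)}-\sqrt{p(P')}\right|\right).
\end{equation}
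\end{thm}

\begin{proof}
All constants below depend only on $\bar P$.

{\it Step 1: choice of neighborhoods.} For a pencil $T$ and
$y\in\R^m$, consider the equation
\[
b_T\big(R+B_{\bar P}(z)R\big)=y
\]
in the unknown $z\in\R^m$. At $T=\bar P$, $y=0$ and $R\in Q(\bar P)$ it
has the solution $z=0$. The Jacobian in $z$ there is twice the Gram
matrix of $\bar B_1R,\dots,\bar B_mR$, so it is invertible. Apply the
implicit function theorem at each point of the compact set $Q(\bar P)$
and take a finite subcover. We obtain a bounded open set
$\mathcal W\supset Q(\bar P)$, a ball $\U$, a number $\epsilon_0>0$
and, for every $R\in\mathcal W$, a smooth map
$\Phi_R(T,y)=R+B_{\bar P}(z)R$ on $\U\times\{\|y\|\le\epsilon_0\}$ with
\begin{equation}\label{Phi}
b_T(\Phi_R(T,y))=y,\qquad
\Phi_R(T,b_T(R))=R\ \mbox{ if }\|b_T(R)\|\le\epsilon_0.
\end{equation}
The second identity follows from local uniqueness of $z$. The $C^2$
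norm of $\Phi_R$ is bounded independently of $R$. By nondegeneracy, we
may also assume that for some $c>0$,
\begin{equation}\label{lower}
\|B_T(u)R\|\ge c\qquad(T\in\U,\ R\in\mathcal W,\ \|u\|=1).
\end{equation}

Keep $\mathcal W$ fixed, and shrink $\U$ and $\epsilon_0$ so that the
sets $\Is(T)$, $T\in\U$, are uniformly bounded and
\begin{equation}\label{inW}
\left.\begin{array}{l}
T\in\U,\quad \xi\in\Is(T),\quad \|R\|=1,\\
T(\xi)R=0,\quad \|b_T(R)\|\le\epsilon_0
\end{array}\right\}
\ \Longrightarrow\ R\in\mathcal W.
\end{equation}
This is possible by Lemma \ref{basic}(c). Indeed, as $T\to\bar P$ and
$\epsilon_0\to0$, every limit point of such matrices $R$ lies in
$Q(\bar P)$.

{\it Step 2: a separating matrix.} Let $\sigma'$ be the point of
$\Is(P')$ nearest to $\sigma$. Put $d=\|\sigma-\sigma'\|$ and
$\delta=\|P-P'\|$. We may assume $d>0$, and we set
$u=(\sigma-\sigma')/d$. No $\tau$ satisfies both
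$P'(\sigma'+\tau)\succ0$ and $u^T\tau>0$. By separation, there is a
nonzero pair $X\succeq0$, $\epsilon\ge0$ with
\[
P'(\sigma'+\tau)\bullet X+\epsilon u^T\tau\le0\qquad\mbox{for all }\tau\in\R^m.
\]
Necessarily $X\ne0$. Normalize its trace to one and put $R=X^{1/2}$.
The coefficient of $\tau$ must vanish, and $P'(\sigma')\succeq0$, so
\begin{equation}\label{FJ}
P'(\sigma')R=0,\qquad b_{P'}(R)=y_0:=-\epsilon u.
\end{equation}
Consequently,
\[
0\le P(\sigma)\bullet RR^T\le P'(\sigma)\bullet RR^T+C\delta
=-\epsilon d+C\delta.
\]
If $\epsilon>\epsilon_0$, then (\ref{est}) holds with $p=0$. From now
on let $\epsilon\le\epsilon_0$, so that $R\in\mathcal W$ by (\ref{inW}).

{\it Step 3: the function $p$.} Write $\Phi=\Phi_R$ and define
\[
\psi(T,y)=T(\sigma')\bullet\Phi(T,y)\Phi(T,y)^T,\qquad p(T)=\psi(T,0).
\]
The $C^2$ norms of $\psi$ and $p$ are uniformly bounded. Since
$b_T(\Phi(T,0))=0$, the value $p(T)$ does not change when $\sigma'$ is
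replaced by any other point. Choosing a point of $\Is(T)$ shows that
$p(T)\ge0$ whenever $T$ is feasible.

By (\ref{Phi}) and (\ref{FJ}), we have $\Phi(P',y_0)=R$ and
$\psi(P',y_0)=0$. Thus $\Phi(P',0)=R+\Delta$ with
$\|\Delta\|\le C\epsilon$. Using $P'(\sigma')R=0$ again,
\[
p(P')=P'(\sigma')\bullet\Delta\Delta^T\le C\epsilon^2.
\]
Let $\rho=\delta+|\sqrt{p(P)}-\sqrt{p(P')}|$. Then
\[
p(P)-p(P')\le2\rho\sqrt{p(P')}+\rho^2\le C\epsilon\rho+\rho^2.
\]
The bound on the mixed second derivatives of $\psi$ now gives, for a
constant $C_1$,
\begin{align}
\psi(P,y_0)&=\psi(P,y_0)-\psi(P',y_0)\nonumber\\
&\le p(P)-p(P')+C\epsilon\delta\le C_1\epsilon\rho+\rho^2.\label{psi}
\end{align}

{\it Step 4: conclusion.} If $d\le C_1\rho$, we are done. Otherwise
put $S=\Phi(P,y_0)$, so that $b_P(S)=y_0$ and $\|S-R\|\le C\delta$. By
(\ref{psi}),
\[
P(\sigma)\bullet SS^T=\psi(P,y_0)+(\sigma-\sigma')^Ty_0
\le\epsilon(C_1\rho-d)+\rho^2\le\rho^2.
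\]
Since $P(\sigma)\succeq0$, we have
$\|P(\sigma)S\|^2\le\|P(\sigma)\|\,(P(\sigma)\bullet SS^T)\le C\rho^2$.
Finally, (\ref{lower}) and (\ref{FJ}) yield
\[
cd\le\|B_{P'}(\sigma-\sigma')R\|=\|P'(\sigma)R\|
\le\|P(\sigma)S\|+C\delta\le C\rho.\qedhere
\]
\end{proof}

\section{New Results on Moving Pencils and SDC}\label{sec3}
A {\it feasible family} is a map $t\mapsto P_t$ from an open set
$\Omega\subset\R^k$ to the feasible pencils. A {\it selection} is a map
$t\mapsto\sigma(t)\in\Is(P_t)$. We write $\Lambda_\alpha$ for the
H\"older class $C^{0,\alpha}$ if $0<\alpha\le1$, and for
$C^{1,\alpha-1}$ if $1<\alpha\le2$. In particular,
$\Lambda_2=C^{1,1}$. On open sets these classes are understood locally.
The closed ball of radius $r$ about $0\in\R^k$ is denoted by $D_r$.

We first recall two known tools. The first is the H\"older form of
Glaeser's inequality \cite{Gla}, whose short proof we include.

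\begin{lem}\label{glaeser}
Let $\phi\ge0$ have $\Lambda_\alpha$ norm at most $K$ on $D_2$. Then
$|\sqrt{\phi(s)}-\sqrt{\phi(t)}|\le L\|s-t\|^{\alpha/2}$ on $D_1$,
where $L$ depends only on $K$ and $\alpha$.
\end{lem}

\begin{proof}
This is clear for $\alpha\le1$. For $\alpha>1$, $t\in D_1$ and
$0<h\le1$, Taylor's formula gives
$0\le\phi(t)-h\|\nabla\phi(t)\|+Kh^\alpha$. Taking
$h=(\phi(t)/K)^{1/\alpha}$ yields
$\|\nabla\phi\|\le2K^{1/\alpha}\phi^{1-1/\alpha}$, which also holds at
the zeros of $\phi$. Hence $\phi^{1/\alpha}$ is Lipschitz on $D_1$, and
$\sqrt\phi=(\phi^{1/\alpha})^{\alpha/2}$.
\end{proof}

\begin{lem}[\cite{Sch}]\label{steiner}
The Steiner point ${\rm st}(\mathcal K)$ of a nonempty compact convex
set $\mathcal K\subset\R^m$ lies in the relative interior of
$\mathcal K$. It commutes with translations, and
$\|{\rm st}(\mathcal K)-{\rm st}(\mathcal K')\|\le
m\,d_H(\mathcal K,\mathcal K')$.
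\end{lem}

Theorem \ref{main} and Lemma \ref{glaeser} combine as follows.

\begin{cor}\label{holder}
Let $\bar P$ and $\U$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] $d_H(\Is(P),\Is(P'))\le C\|P-P'\|^{1/2}$ for all feasible
$P,P'\in\U$.
\item[(b)] Let $t\mapsto P_t\in\U$ be feasible on $D_2$, with
$\Lambda_\alpha$ norm at most $K$. Then
\[
d_H(\Is(P_s),\Is(P_t))\le L\|s-t\|^{\alpha/2}\qquad(s,t\in D_1),
\]
where $L$ depends only on $\bar P$, $K$ and $\alpha$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), use $|\sqrt{p(P)}-\sqrt{p(P')}|\le|p(P)-p(P')|^{1/2}$ in
(\ref{est}). For (b), fix $s$, $t$ and $\sigma\in\Is(P_t)$. Let $p$ be
the function given by Theorem \ref{main} for $P=P_t$ and $P'=P_s$. The
function $\theta\mapsto p(P_\theta)$ is nonnegative on all of $D_2$,
and its $\Lambda_\alpha$ norm is bounded independently of $s$, $t$ and
$\sigma$. Apply Lemma \ref{glaeser} to it, and then exchange $s$ and $t$.
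\end{proof}

We can now characterize the pencils at which the solution set is
Lipschitz stable along feasible families.

\begin{thm}\label{equiv}
For a feasible pencil $\bar P$, the following are equivalent.
\begin{itemize}
\item[(a)] $\bar P$ is nondegenerate.
\item[(b)] Every feasible pencil $P$ sufficiently close to $\bar P$
either is strictly feasible or has a single point as $\Is(P)$.
\item[(c)] For every feasible $C^{1,1}$ family with $P_0=\bar P$, there
is $L$ such that, for all $s,t$ near $0$ and all $\sigma\in\Is(P_t)$,
\[
\dist(\sigma,\Is(P_s))\le L(1+\|\sigma\|)^2\|s-t\|.
\]
\item[(d)] Every feasible $C^{1,1}$ family with $P_0=\bar P$ has a
Lipschitz selection near $0$.
\item[(e)] Every feasible polynomial family on $\R^3$ with $P_0=\bar P$
has a continuous selection near $0$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a). Then (b) follows from Lemma \ref{basic}(b,c). If $\bar P$
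is not strictly feasible, (c) and (d) follow from Corollary
\ref{holder}(b) on a small rescaled ball, together with Lemma
\ref{steiner}.

If $\bar P$ is strictly feasible, the standard argument applies. There
are $\xi$ and $\gamma>0$ with $P_s(\xi)\succeq\gamma I_n$ for $s$ near
$0$, and this gives (d). For $\sigma\in\Is(P_t)$ we have
$P_s(\sigma)\succeq-eI_n$, where $e=C(1+\|\sigma\|)\|s-t\|$. So
$(\gamma\sigma+e\xi)/(\gamma+e)\in\Is(P_s)$, and this gives (c).

Clearly (d) implies (e). Under (c), let $\sigma(t)$ be the point of
least norm in $\Is(P_t)$. For $t$ near $0$ we have
$\limsup_{s\to t}\|\sigma(s)\|\le\|\sigma(t)\|$, and all limit points
of $\sigma(s)$ lie in $\Is(P_t)$. So $\sigma$ is continuous, and (e)
holds.

It remains to show that (b) and (e) both fail when $\bar P$ is
degenerate. Choose $\bar\sigma\in\Is(\bar P)$, $R\in Q(\bar P)$ and a
unit vector $\tau$ with $B_{\bar P}(\tau)R=0$. The matrix
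$E=(B_{\bar P}(\tau)^2)^{1/2}$ satisfies
\[
ER=0,\qquad E\succeq\pm B_{\bar P}(\tau).
\]
For any $\eta>0$, the inequality $\bar P(\sigma)+\eta E\succeq0$ holds
at $\sigma=\bar\sigma\pm\eta\tau$. It has no strict solution, because
its left side is orthogonal to $RR^T$. Thus (b) fails.

Next, for $t\in\R^3$ put $u=t_1^2-t_2^2$, $v=t_1^2+t_2^2$ and
\[
P_t(\sigma)=\bar P(\sigma)+t_3^2E
+u\big(v\,\tau^T(\sigma-\bar\sigma)-t_3^2u\big)I_n.
\]
This is a polynomial family with $P_0=\bar P$. It is feasible: take
$\sigma=\bar\sigma+t_3^2(u/v)\tau$ if $v>0$, and $\sigma=\bar\sigma$ if
$v=0$. Pairing with $RR^T$ shows that every $\sigma\in\Is(P_t)$
satisfies $u(v\,\tau^T(\sigma-\bar\sigma)-t_3^2u)\ge0$. Therefore
\begin{align*}
\tau^T(\sigma-\bar\sigma)&\ge t_3^2&&\mbox{if }t_1\ne0=t_2,\\
\tau^T(\sigma-\bar\sigma)&\le-t_3^2&&\mbox{if }t_1=0\ne t_2.
\end{align*}
No selection is continuous at any point $(0,0,t_3)$ with $t_3\ne0$.
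Thus (e) fails.
\end{proof}

Strong nondegeneracy gives more. Up to a translation, the Lipschitz
constant tends to zero near a pencil that is not strictly feasible.

\begin{lem}\label{strict}
Let $P_t$ be a feasible $C^{1,1}$ family near $0$. Suppose that $P_0$
is strongly nondegenerate and not strictly feasible. Then there are a
linear map $\ell:\R^k\to\R^m$ and a constant $C$ such that, for all
small $r>0$,
\[
d_H\big(\Is(P_s)-\ell s,\ \Is(P_t)-\ell t\big)\le Cr\|s-t\|
\qquad(s,t\in D_r).
\]
\end{lem}

\begin{proof}
Write $P_t(\sigma)=A_t+B_t(\sigma)$. After translating $\sigma$, assume
$\Is(P_0)=\{0\}$. Split $\R^n=N(A_0)\oplus N(A_0)^\perp$ and denote
blocks by superscripts. Then $A_0=0\oplus A_0^{22}$ with
$A_0^{22}\succ0$, where the second block may be absent. We have
\begin{equation}\label{nopsd}
B_0^{11}(\tau)\succeq0\ \Longrightarrow\ \tau=0.
\end{equation}
To see this, take $R\in Q(P_0)$, so that $R=\Pi R$. The matrix
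$\Pi B_0(\tau)\Pi\succeq0$ is orthogonal to $RR^T$. Hence
$\Pi B_0(\tau)R=0$, and strong nondegeneracy gives $\tau=0$.

Fix $h\in\R^k$ and choose $\sigma_\pm(r)\in\Is(P_{\pm rh})$. By
Corollary \ref{holder}(b), $\sigma_\pm(r)=O(r)$. So
$\sigma_\pm(r)/r\to\tau_\pm$ along some sequence $r\downarrow0$.
Dividing the first diagonal block by $r$ gives
\[
\pm\partial_hA_0^{11}+B_0^{11}(\tau_\pm)\succeq0.
\]
Adding the two inequalities and using (\ref{nopsd}), we get
$\tau_-=-\tau_+$. Hence $\partial_hA_0^{11}+B_0^{11}(\tau_+)=0$. The
map $B_0^{11}(\cdot)$ is injective by (\ref{nopsd}), so $\tau_+=\ell h$
for a linear map $\ell$.

Replace $A_t$ by $A_t+B_t(\ell t)$. This translates $\Is(P_t)$ by
$-\ell t$ and makes the derivative of $A_t^{11}$ vanish at $0$. Then
apply to the whole pencil the congruence by
\[
\begin{bmatrix}I&0\\-(A_t^{22})^{-1}A_t^{21}&I\end{bmatrix}.
\]
This matrix is $C^{1,1}$ in $t$ and is the identity at $t=0$, so the
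congruence changes neither $P_0$ nor the solution sets. We may thus
assume that $A_t=A_t^{11}\oplus A_t^{22}$. The new block $A_t^{11}$ is
a Schur complement, and it still vanishes at $0$ together with its
derivative.

Let $P^\infty(\sigma)=B_0^{11}(\sigma)\oplus A_0^{22}$. This pencil is
feasible and has $Q(P^\infty)=Q(P_0)$. It is nondegenerate precisely
because $P_0$ is strongly nondegenerate. Let $\U$ be its ball from
Theorem \ref{main}. For $\kappa,r>0$ and $\theta\in D_2$, define
\[
\hat P_\theta(\sigma)=
\begin{bmatrix}
(\kappa r^2)^{-1}A^{11}_{r\theta}+B^{11}_{r\theta}(\sigma)&
\sqrt\kappa\,r\,B^{12}_{r\theta}(\sigma)\\[2pt]
\sqrt\kappa\,r\,B^{21}_{r\theta}(\sigma)&
A^{22}_{r\theta}+\kappa r^2B^{22}_{r\theta}(\sigma)
\end{bmatrix}.
\]
This matrix is congruent to $P_{r\theta}(\kappa r^2\sigma)$, so
$\Is(P_{r\theta})=\kappa r^2\,\Is(\hat P_\theta)$. The $C^{1,1}$ norm
of $\theta\mapsto(\kappa r^2)^{-1}A^{11}_{r\theta}$ is $O(1/\kappa)$,
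uniformly in small $r$. Fix $\kappa$ large. For all small $r$, the
family $\hat P_\theta$ then lies in $\U$ and has $C^{1,1}$ norm bounded
independently of $r$. Corollary \ref{holder}(b) gives
\[
d_H(\Is(P_s),\Is(P_t))\le\kappa r^2L\,\|s/r-t/r\|\qquad(s,t\in D_r).\qedhere
\]
\end{proof}

\begin{thm}\label{select}
Let $P_t$, $t\in\Omega$, be a feasible family of class $\Lambda_\alpha$
whose members are nondegenerate.
\begin{itemize}
\item[(a)] There is a selection $\sigma$ on $\Omega$, locally H\"older
of order $\alpha/2$, with $P_t(\sigma(t))\succ0$ whenever $P_t$ is
strictly feasible. For $C^{1,1}$ data it is locally Lipschitz.
\item[(b)] If the data are $C^{1,1}$ and every $P_t$ is strongly
nondegenerate, such a selection can be chosen $C^1$.
\end{itemize}
\end{thm}

\begin{proof}
Let $U$ be the open set on which $P_t$ is strictly feasible, and let
$Z=\Omega\setminus U$. A strict solution remains one for nearby
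parameters. So a partition of unity gives a $C^\infty$ selection
$\sigma^0$ on $U$ with $P_t(\sigma^0(t))\succ0$. If $Z=\emptyset$, this
proves the theorem.

(a) By Corollary \ref{holder}(b) and Lemma \ref{steiner}, the map
$t\mapsto{\rm st}(\Is(P_t))$ is defined and locally H\"older of order
$\alpha/2$ on an open set $W\supset Z$. For $t\in U\cap W$, the Steiner
point is interior to $\Is(P_t)$. It therefore lies strictly between a
strict solution and a solution, and is itself a strict solution. Take a
smooth partition of unity $\{\chi,1-\chi\}$ subordinate to $\{W,U\}$.
Then
\[
\sigma^1(t)=\chi(t)\,{\rm st}(\Is(P_t))+(1-\chi(t))\,\sigma^0(t)
\]
has the required properties.

(b) Near $Z$, the map $\sigma^1$ is the Steiner point. By Lemmas
\ref{steiner} and \ref{strict}, each $z\in Z$ has a linear map $\ell_z$
such that
\begin{equation}\label{smallLip}
\sigma^1-\ell_z\ \mbox{ has Lipschitz constant }O(r)\mbox{ on }z+D_r.
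\end{equation}
In particular, $\sigma^1$ has derivative $\ell_z$ at $z$, and
$z\mapsto\ell_z$ is continuous on $Z$.

It remains to smooth $\sigma^1$ on $U$. Take a locally finite smooth
partition of unity $\{\chi_j\}_{j\ge1}$ on $U$ with compact supports
$K_j\subset U$. Let $\sigma_j$ be a mollification of $\sigma^1$ with
radius $r_j<\dist(K_j,\R^k\setminus U)$. Choose $r_j$ so small that,
on $K_j$,
\[
P_t(\sigma_j(t))\succ0,\qquad
\|\sigma_j-\sigma^1\|(1+\|\nabla\chi_j\|)\le2^{-j}\dist(t,Z)^2.
\]
Set $\sigma=\sum_j\chi_j\sigma_j$ on $U$ and $\sigma=\sigma^1$ on $Z$.
This selection is smooth and strict on $U$. Since
$\|\sigma-\sigma^1\|\le\dist(\cdot,Z)^2$, it has derivative $\ell_z$ at
each $z\in Z$. On $U$, its derivative is
\[
\sigma'=\sum_j\chi_j\sigma_j'+\sum_j(\sigma_j-\sigma^1)\nabla\chi_j^T.
\]
Let $t\in U$ tend to $z\in Z$. The second sum tends to zero. For
$t\in K_j$, the derivative $\sigma_j'(t)$ is an average of
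$(\sigma^1)'$ over a subset of $z+D_{2\|t-z\|}$. By (\ref{smallLip}),
the first sum tends to $\ell_z$. Hence $\sigma$ is $C^1$.
\end{proof}

For $m=1$ the Lipschitz property extends from the end points of
$\Is(A,B)$ to the whole spectrum. The classical perturbation bounds for
definite pencils \cite{Stew} involve the reciprocal of the Crawford
number, which blows up as strict feasibility is lost. The bound below
does not involve that number.

\begin{thm}\label{eig}
Let $(A_t,B_t)$ be a feasible $C^{1,1}$ family with every $B_t$
nonsingular. Then the roots $\lambda_1(t)\le\dots\le\lambda_n(t)$ of
$\det(A_t+\lambda B_t)$ are real and locally Lipschitz.

Suppose in addition that $\Omega=\R^k$, that $B_t=J$ is constant with
$J^2=I_n$, and that, in the spectral norm and for all unit vectors $h$,
\[
\|A_t\|_2\le M_0,\qquad\|\partial_hA_t\|_2\le M_1,\qquad
\|\partial_hA_s-\partial_hA_t\|_2\le M_2\|s-t\|.
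\]
Then every $\lambda_j$ has Lipschitz constant at most
$M_1+\sqrt{2M_0M_2}$.
\end{thm}

\begin{proof}
The map $C\mapsto C^TJC$ into the symmetric matrices is a submersion at
nonsingular $C$. So a $C^{1,1}$ congruence reduces the general case
locally to $B_t=J$. Replace $A_t$ by $A_t+\eta I_n$ with $0<\eta\le1$.
By continuity of roots, it suffices to prove bounds that pass to the
limit $\eta\to0$.

Locally we now have $H_t=A_t+\xi J\succ0$ for a fixed $\xi$. The
numbers $1/(\xi-\lambda_j)$ are the eigenvalues of the nonsingular
symmetric matrix $H_t^{-1/2}JH_t^{-1/2}$. So each $\lambda_j$ is real
and locally Lipschitz, with a constant that might depend on $\eta$.
Restrict to a line. It is enough to bound the derivative of
$\lambda=\lambda_j$ at a point $t$ where it exists.

Take unit eigenvectors $x_h$ at $t+h$ that converge, along some
sequence $h\to0$, to an eigenvector $x$ at $t$. We have
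\[
x^T\big(A_{t+h}-A_t+(\lambda(t+h)-\lambda(t))J\big)x_h=0,
\]
and hence $x^TA'x+\lambda'x^TJx=0$. If $Jx=\pm x$, then
$|\lambda'|\le\|A'\|_2$. Otherwise $x$ lies in the span of unit vectors
$e_\pm$ with $Je_\pm=\pm e_\pm$. Put $v=(e_++e_-)/\sqrt2$ and
$w=(e_+-e_-)/\sqrt2$, so that $v^TJv=w^TJw=0$ and $v^TJw=1$. Keep $v$
and $w$ fixed, and consider the functions
\[
p=v^TAv,\qquad q=w^TAw,\qquad r=v^TAw.
\]
By strict feasibility, $p$ and $q$ are positive for all parameter values.

Write $x=av+bw$. The eigenvector equation gives $pa+(r+\lambda)b=0$ and
$(r+\lambda)a+qb=0$. Thus $pa^2=qb^2$, and in particular $ab\ne0$. It
follows that
\[
|\lambda'|=\frac{|p'a^2+2r'ab+q'b^2|}{2|ab|}
\le|r'|+|(\sqrt p)'|\sqrt q+|(\sqrt q)'|\sqrt p.
\]
By Lemma \ref{glaeser}, the right side is locally bounded, uniformly in
$\eta$, $v$ and $w$. Under the global hypotheses,
$0\le p+hp'+M_2h^2/2$ for all real $h$. So
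$|(\sqrt p)'|\le\sqrt{M_2/2}$, and likewise for $q$. This gives
$|\lambda'|\le M_1+\sqrt{2(M_0+\eta)M_2}$.
\end{proof}

\section{Certifying (QP1QC) via Moving Pencils}\label{sec4}
We return to (QP1QC), now with data $A_t,B_t,f_t,g_t,\mu_t$ indexed by
an open set $\Omega\subset\R^k$. Throughout this section, every
instance satisfies the primal Slater condition. In the first result no
regularity at all is required of $f_t$, $g_t$ or $\mu_t$.

\begin{thm}\label{qp}
Suppose that every instance is bounded below, that $A_t$ and $B_t$ are
$C^{1,1}$, and that $N(A_t)\cap N(B_t)=\{0\}$ for all $t$.
\begin{itemize}
\item[(a)] If every $B_t$ is indefinite, both end points of
$\Is(A_t,B_t)$ are locally Lipschitz.
\item[(b)] The system (\ref{cert}) has a locally Lipschitz solution
$\sigma(t)$. It has a $C^1$ solution if every pair $(A_t,B_t)$ is SDC.
\item[(c)] If the dual Slater condition fails at $t_0$, then
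(\ref{cert}) has exactly one solution $\sigma_0$ at $t_0$. There is $L$
such that, for $t$ near $t_0$, every solution $\sigma$ of (\ref{cert})
satisfies $|\sigma-\sigma_0|\le L\|t-t_0\|$. This applies in particular
to the optimal Lagrange multipliers.
\end{itemize}
\end{thm}

\begin{proof}
By \cite[Theorem 5]{HLS}, the system (\ref{cert}) is solvable for every
$t$. So the pairs $(A_t,B_t)$ form a feasible family, and they are
nondegenerate by Lemma \ref{basic}(d). When $B_t$ is indefinite, the
intervals are locally uniformly bounded, and (a) follows from Theorem
\ref{equiv}(c).

For (b) and (c), use the pencil $P_t(\sigma)=(A_t+\sigma B_t)\oplus[\sigma]$
of order $n+1$. Its solution set is $\Is(A_t,B_t)\cap[0,\infty)$, and
it is strictly feasible exactly when the dual Slater condition holds.
Its two matrices have no common null vector, and they are SDC if $A_t$
and $B_t$ are. By Lemma \ref{basic}(d), Theorem \ref{select} provides a
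selection $\sigma(t)$ with the stated regularity.

We check the range condition in (\ref{cert}). If $P_t$ is strictly
feasible, then $A_t+\sigma(t)B_t\succ0$ and the condition is automatic.
Otherwise $\Is(P_t)=\{\sigma(t)\}$ by Lemma \ref{basic}(c), so
$\sigma(t)$ must be the solution of (\ref{cert}) that is known to
exist. This proves (b). Part (c) follows from Lemma \ref{basic}(c) and
Corollary \ref{holder}(b).
\end{proof}

A prescribed lower bound can be certified in the same way. For a
quadratic polynomial $q$, let $M(q)$ be the symmetric matrix with
$q(x)=[x^T,1]\,M(q)\,[x^T,1]^T$.

\begin{cor}\label{slemma}
Let all the data be $C^{1,1}$, and let $w(t)$ be a $C^{1,1}$ lower bound
for the optimal value. Suppose that $M(F_t-w(t))$ and $M(G_t-\mu_t)$
never have a common null vector. Then there is a locally Lipschitz
function $\sigma\ge0$ with
\[
F_t(x)+\sigma(t)(G_t(x)-\mu_t)\ge w(t)\qquad(x\in\R^n,\ t\in\Omega).
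\]
It can be chosen $C^1$ if the two matrices are SDC for every $t$.
\end{cor}

\begin{proof}
By the S-lemma \cite{PT}, for each $t$ there is $\sigma\ge0$ with
$M(F_t-w(t))+\sigma M(G_t-\mu_t)\succeq0$. Append the block $[\sigma]$
and apply Lemma \ref{basic}(d) and Theorem \ref{select}.
\end{proof}

The null vector hypothesis holds whenever $M(G_t-\mu_t)$ is
nonsingular. In that case the best constant lower bound for the whole
family, if finite, is certified exactly by a locally Lipschitz
multiplier.

\begin{rem}
In Theorem \ref{select} with $m=1$, a common null space of locally
constant dimension does no harm. Its orthogonal projector is as regular
as the data, and adding that projector to $A_t$ leaves $\Is(A_t,B_t)$
unchanged. So it is a jump in the dimension of $N(A_t)\cap N(B_t)$ that
can prevent a continuous selection.
\end{rem}

\section{Sharpness with and without SDC}\label{sec5}
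In the examples below $m=1$, and $B$ is constant and nonsingular. All
the feasible pencils are therefore nondegenerate. The first example
passes through the unattainable problem of \cite[Example 3]{HLS}.

\begin{exam}
Consider
\[
\inf\ t^2x_1^2+x_2^2-2tx_1\qquad{\rm s.t.}\quad-2x_1x_2\le-2.
\]
At $t=0$ the infimum is $0$ and is not attained. For $t\ne0$ the
objective is $(tx_1-1)^2+x_2^2-1$, and $(1/t,t)$ is feasible. So the
optimal value lies in $[-1,t^2-1]$, and it jumps at $t=0$. The interval
$\Is(A_t,B)=[-|t|,|t|]$ is nevertheless Lipschitz. Thus Theorem
\ref{qp} has no analogue for the optimal value.

If instead $A_t={\rm diag}(t,1)$ with $t\ge0$, the interval is
$[-\sqrt t,\sqrt t]$. Hence the exponent in Corollary \ref{holder}(a)
is sharp, and the parameter set must be open for the Lipschitz estimate.
\end{exam}

\begin{exam}\label{abs}
Without SDC there may be no differentiable multiplier, even for
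polynomial data. Let
\[
A_t+\sigma B=
\begin{bmatrix}\sigma&t\\t&\sigma\end{bmatrix}\oplus
\begin{bmatrix}t^2&\sigma\\\sigma&1\end{bmatrix}.
\]
The first block requires $\sigma\ge|t|$, and the second requires
$|\sigma|\le|t|$. So every problem
\[
\inf\ 2tx_1x_2+t^2x_3^2+x_4^2\qquad{\rm s.t.}\quad x_1^2+x_2^2+2x_3x_4\le0
\]
is bounded below, and its only multiplier is $\sigma(t)=|t|$.
\end{exam}

\begin{exam}
With SDC there may be no $C^{1,\beta}$ multiplier for any $\beta>0$,
even for $C^\infty$ data. Keep $A_t$ and $B$ from Example \ref{abs},
and put
\[
A_{s,t}=s^2A_t+\eta(s)I_4,\qquad\eta(s)=e^{-1/s^2},\quad\eta(0)=0.
\]
For $s\ne0$, the value $\sigma=s^2|t|$ is a strict solution. For $s=0$
we have $A_{s,t}=0$. So every pair is feasible and SDC. Every selection
satisfies $\sigma(s,t)\ge s^2|t|-\eta$ and
$\sigma(s,0)^2\le\eta(s^2+\eta)$. With $h=s^j$ and $s\downarrow0$, this
gives
\[
\sigma(s,h)+\sigma(s,-h)-2\sigma(s,0)\ge(2-o(1))\,s^{j+2}.
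\]
The left side is not $O(h^{1+\beta})$ when $j\beta>2$.
\end{exam}

\begin{exam}
The exponent in Theorem \ref{select}(a) is sharp for every
$0<\alpha<2$. Let $\phi(t)=t\sin(|t|^{1-2/\alpha})$, $\phi(0)=0$, and
\[
A_t+\sigma B=
\begin{bmatrix}(\phi-t)^2&\sigma-t\\\sigma-t&1\end{bmatrix}\oplus
\begin{bmatrix}(\phi+t)^2&\sigma+t\\\sigma+t&1\end{bmatrix}.
\]
Since $\phi$ lies between $-t$ and $t$, we have
$\Is(A_t,B)=\{\phi(t)\}$. The $j$-th derivative of $(\phi\pm t)^2$ is
$O(|t|^{2-2j/\alpha})$ for $j=0,1,2$. Treating increments shorter and
longer than $|t|^{2/\alpha}$ separately shows that
$A_t\in\Lambda_\alpha$. But $\phi$ changes by about $2|t|$ on intervals
of length comparable to $|t|^{2/\alpha}$. So it is not H\"older of any
order above $\alpha/2$.
\end{exam}

\begin{exam}
In Theorem \ref{eig}, feasibility cannot be weakened to reality of the
spectrum. Let $a=3t^2$, $c=2t^3\sin(|t|^{-1/2})$ and
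\[
A_t+\lambda B=
\begin{bmatrix}0&1&\lambda\\1&\lambda&a/2\\\lambda&a/2&c\end{bmatrix}.
\]
The data are $C^{1,1}$, and the determinant $-\lambda^3+a\lambda-c$ has
only real roots. Its middle root equals $\pm t$ where
$\sin(|t|^{-1/2})=\pm1$. It therefore changes by about $2|t|$ on
intervals of length comparable to $|t|^{3/2}$, and is not Lipschitz.
\end{exam}

\section{Conclusions}\label{sec6}
We have determined when the solution set of a linear matrix inequality
is Lipschitz along all feasible $C^{1,1}$ families through a given
pencil. This happens exactly when all nearby feasible pencils are
either strictly feasible or uniquely solvable, which is the dichotomy
that Hsia, Lin and Sheu found for one multiplier. At any other pencil,
even a continuous selection can fail to exist. For (QP1QC), the absence
of a common null vector gives a Lipschitz certificate of boundedness,
even across unattainable instances where the optimal value jumps, and
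SDC improves it to a $C^1$ certificate.

Our converse perturbs all the matrices of the pencil. We have not
characterized the fixed tuples $(B_1,\dots,B_m)$ for which Lipschitz
selections exist when only $A$ moves. By Remark \ref{generic}, almost
all tuples have this property.

\end{document}
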